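# A One-Lemma Proof of Arc-Consistency for the Minimum Weight All Different Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum weight all different constraint on $n$ variables, with $m$ values and total domain size $d$, can be made arc-consistent with $O(n(d+m\log m))$ unit cost operations. The usual proof takes an optimal matching from a matching algorithm and compares it with other matchings by decomposing their difference into cycles. We give a proof that needs neither ingredient. One lemma, obtained from the triangle inequality, both constructs the optimal matching and filters the domains. Only Dijkstra's algorithm is quoted. The lemma also yields Sellmann's cycle criterion, as stated for $m=n$ and with a necessary correction for $m>n$.

**Keywords:** optimization constraint, cost based filtering, minimum weight all different constraint, assignment problem

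## 1 Introduction

Cost based filtering removes values that cannot occur in an improving solution. For an all different constraint with a linear objective, a combination introduced by Y. Caseau and F. Laburthe [2], F. Focacci et al. [5] filtered by reduced costs. Complete filtering in time $O(n(d+m\log m))$ is the main result of M. Sellmann [11]. It also follows from the earlier work of J.-C. Régin [10] on cardinality constraints with costs.

These proofs start from a minimum cost matching or flow algorithm and its correctness. A second argument shows that the cheapest way to force an assignment is an exchange along one cycle. In [11], this argument uses the decomposition of a symmetric difference and the negative cycle criterion for optimality. Finally, the costs are reweighted so that Dijkstra's algorithm applies.

We show that the reweighting step can carry the whole proof. Fix a variable. After one shortest path computation, it can be given any value while every other variable receives a value that is cheapest for it. Each of these assignments is then optimal, term by term, subject to the value chosen. Taking the best of them, variable after variable, solves the matching problem. Comparing all of them with the bound achieves arc-consistency.

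The ingredients have a history. Our prices are those of the Hungarian method [8], in the economic language of D. Bertsekas [1]. Adding distances to them goes back to N. Tomizawa [12] and to J. Edmonds and R. Karp [4], and padding a cost matrix is folklore. Our first pass is essentially the assignment algorithm of K. Morita et al. [9], whose analysis uses negative cycles. M.-Y. Kao et al. [7] showed, by symmetric differences, that single-destination path computations give the optimal matching weights after deleting any one node. G. Claus et al. [3] proved by linear programming duality that one dual solution can be exact for all values of a variable, and our Lemma 1(b) is an elementary case of their complementary slackness criterion. The contribution here is the proof, in which one directly verified statement replaces both the matching theory and the cycle analysis.

Section 2 defines the constraint and restates it for permutations. Section 3 contains the lemma, the algorithm and the cycle criterion. Section 4 concludes.

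## 2 The Minimum Weight All Different Constraint

Let $X_1,\dots,X_n$ be variables whose domains $D_1,\dots,D_n$ have union $\{1,\dots,m\}$, and put $d:=\sum_i|D_i|\ge m$. Assigning $j\in D_i$ to $X_i$ costs $c_{ij}\ge0$, and $\beta$ is a real bound. Negative costs can be removed by adding a constant to all costs and $n$ times that constant to $\beta$. Additions, subtractions and comparisons take unit time.

**Definition 1.** *A* solution *of* $\mathrm{MinWeightAllDiff}(X_1,\dots,X_n,c,\beta)$ *gives the variables pairwise different values from their domains, at total cost less than $\beta$. To achieve* arc-consistency *is to remove from each $D_i$ exactly those values that $X_i$ takes in no solution.*

If $m<n$ or $\beta\le0$, there is no solution, so let $m\ge n$ and $\beta>0$. Define an $m\times m$ matrix, which is never stored explicitly, by

$$a_{kl}:=\begin{cases}\min(c_{kl},\beta)&\text{if }k\le n,\ l\in D_k,\\ \beta&\text{if }k\le n,\ l\notin D_k,\\ 0&\text{if }k>n.\end{cases}$$

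A permutation $\sigma$ gives column $\sigma(k)$ to row $k$ and costs $a(\sigma):=\sum_k a_{k\sigma(k)}$. Non-negative numbers whose sum is below $\beta$ are all below $\beta$. Hence:

$(*)$ *The solutions are exactly the restrictions to rows $1,\dots,n$ of the permutations with $a(\sigma)<\beta$, and the costs agree.*

We quote one result. In a directed graph with $v$ nodes and $e$ arcs of non-negative length, Dijkstra's algorithm with Fibonacci heaps finds the distances to a given node, and a tree of shortest paths, in time $O(e+v\log v)$ [6].

## 3 An Arc-Consistency Algorithm

Let $w$ be any real $m\times m$ matrix. Given *prices* $p\in\mathbb R^m$, row $k$ *pays* $w_{kl}+p_l$ for column $l$. Under a permutation $\sigma$, the rows together pay

$$w(\sigma)+\sum_l p_l, \tag{1}$$

so two permutations differ in total payment exactly as they differ in cost. Row $k$ is *content* under $(\sigma,p)$ if $l=\sigma(k)$ minimizes $w_{kl}+p_l$.

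Fix a row $i$, and suppose that all other rows are content under $(\mu,p)$. Write $u_k:=w_{k\mu(k)}+p_{\mu(k)}$ for the current payment of row $k$. Form a network $H$ on the columns that has, for every $k\ne i$ and $l\neq\mu(k)$,

$$\text{an arc }(\mu(k),l)\text{ of length }w_{kl}+p_l-u_k\ \ge 0.$$

Let $\delta_l$ be the distance from $l$ to $\mu(i)$. It is finite, since every other column has an arc to $\mu(i)$. Define new prices

$$q:=p+\delta.$$

For each column $j$, choose a simple shortest path from $j$ to $\mu(i)$. Move row $k$ to column $l$ for every arc $(\mu(k),l)$ on this path, and give $j$ to row $i$. This cyclic exchange produces a permutation $\mu_j$. For $j=\mu(i)$, it is $\mu$ itself.

**Lemma 1.** *Let all rows other than $i$ be content under $(\mu,p)$, and let $j$ be any column.*

a) *All rows other than $i$ are content under $(\mu_j,q)$.*

b) *Among the permutations that give $j$ to row $i$, $\mu_j$ is a cheapest one, and*
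$$w(\mu_j)=w(\mu)+w_{ij}+q_j-u_i.$$

c) *If each row of $w$ is zero or equals the corresponding row of $a$, then $q$ can be computed in time $O(d+m\log m)$, and afterwards $\mu_j$ in time $O(m)$.*

*Proof.* a) Let $k\ne i$. For every $l$, the triangle inequality gives $\delta_{\mu(k)}\le(w_{kl}+p_l-u_k)+\delta_l$. Adding $u_k$, we get

$$w_{k\mu(k)}+q_{\mu(k)}\le w_{kl}+q_l .$$

So row $k$ is content if it stays. Equality holds on the arcs of a shortest path, so it is also content if it moves.

b) Use the prices $q$. Row $i$ pays the same under all permutations that give it $j$. By (a), every other row pays its minimum under $\mu_j$. So $\mu_j$ is cheapest by (1). The other rows also pay their minima under $\mu=\mu_{\mu(i)}$. Thus, in passing from $\mu$ to $\mu_j$, only the payment of row $i$ changes. Since $\delta_{\mu(i)}=0$, it changes from $u_i$ to $w_{ij}+q_j$.

c) Put $b_k:=0$ if row $k$ is zero, and $b_k:=\beta$ otherwise. Then $w_{kl}\le b_k$, with strict inequality for at most $d$ entries. Keep only the arcs of $H$ that belong to these entries. With $p_{\min}:=\min_l p_l$, add a node $h$ and, for all $k\ne i$ and all $l$, the arcs

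$$(\mu(k),h)\text{ of length }b_k+p_{\min}-u_k,\qquad (h,l)\text{ of length }p_l-p_{\min}.$$

These lengths are non-negative, because a content row pays no more than it would for a column of price $p_{\min}$. The detour $\mu(k),h,l$ has length $b_k+p_l-u_k$. This is at least the length of the arc $(\mu(k),l)$, with equality if that arc was dropped. So the distances between columns are unchanged, and skipping $h$ on a shortest path gives a shortest path in $H$. The new network has $m+1$ nodes and at most $d+2m$ arcs, and is built from the domain lists in time $O(d+m)$. One run of Dijkstra's algorithm gives $\delta$ and the paths. □

**Theorem 1.** *Arc-consistency for the minimum weight all different constraint can be achieved in time $O(n(d+m\log m))$.*

*Proof.* We pass over the variables twice.

*First pass.* Start with $w=0$, $p=0$ and any permutation $\mu$, so that all rows are content. For $i=1,\dots,n$:

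1. Replace row $i$ of $w$ by row $i$ of $a$.
2. Compute $q$ for row $i$, and choose $j$ minimizing $w_{ij}+q_j$.
3. Replace $(\mu,p)$ by $(\mu_j,q)$.

Step 1 leaves the other rows content, so Lemma 1 applies. After step 3 they are content by (a), and row $i$ is content by the choice of $j$. The pass therefore ends with $w=a$ and all rows content.

*Second pass.* Keep $a$, $\mu$ and $p$ fixed. For $i=1,\dots,n$, compute $q$ for row $i$, and remove $j$ from $D_i$ iff

$$a(\mu)+a_{ij}+q_j-u_i\ \ge\ \beta .$$

By (b), the left side is the least cost of a permutation that gives $j$ to row $i$. By $(*)$, we remove $j$ exactly when no solution has $X_i=j$. In particular, all domains become empty if there is no solution.

By (c), each of the $2n$ rounds takes time $O(d+m\log m)$. □

This completes the proof of the main result. Sellmann reaches it through a criterion in terms of cycles [11, Theorem 1]. We did not need this criterion, but it follows from the same lemma.

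Let $G$ be the bipartite graph with an edge $\{X_k,l\}$ of cost $c_{kl}$ for each $l\in D_k$. As in [11], call a matching *perfect* if it covers all variables. For a perfect matching $M$, the network $N^M$ has an arc $(X_k,l)$ of cost $-c_{kl}$ for each edge in $M$, and an arc $(l,X_k)$ of cost $c_{kl}$ for each other edge. We identify edges with their arcs, and cycles are directed and simple.

In [11], the criterion is stated for $N^M$ and all $m\ge n$. In that form it is false for $m>n$. Take one variable with two values of costs $0$ and $1$, and let $\beta=2$. Both values are solutions, yet $N^M$ has no cycle. The remedy is already present in Régin's network [10]. Add a node $s$, with arcs of cost zero from every matched value to $s$ and from $s$ to every unmatched value, and call the result $N^M_s$. If $m=n$, no cycle passes through $s$, and the following is exactly Sellmann's statement.

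**Theorem 2.** *Let $M$ be a minimum cost perfect matching, and let $e=\{X_i,j\}$ be an edge outside $M$. Some perfect matching of cost less than $\beta$ contains $e$ iff some cycle of $N^M_s$ of cost less than $\beta-\mathrm{cost}(M)$ contains $e$.*

*Proof.* ⇐ Give each variable on the cycle the value that precedes it. The cycle enters that value either from $s$, in which case it is unmatched, or from its holder, which moves as well. We obtain a perfect matching that contains $e$. Its cost is $\mathrm{cost}(M)$ plus the cost of the cycle.

⇒ Here $\mathrm{cost}(M)<\beta$, so by $(*)$, $M$ extends to a cheapest permutation $\mu$. At the final prices $p$ of the first pass, some permutation lets every row pay its minimum. By (1), the total payment under $\mu$ is no larger, so every row is content under $(\mu,p)$.

Apply Lemma 1 to $w=a$, with the paths found in (c). By (b), $a(\mu_j)<\beta$, so $\mu_j$ restricts to a solution. It arises from $\mu$ by one cyclic exchange. Each moving row $k\le n$ gives a path $\mu_j(k),X_k,\mu(k)$ in $N^M_s$. A row $k>n$ can move only through $h$, so at most one such row moves. It leaves an unmatched value for a matched one, and gives the path $\mu_j(k),s,\mu(k)$. These paths join to a cycle through $e$ of cost $a(\mu_j)-a(\mu)<\beta-\mathrm{cost}(M)$. □

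## 4 Conclusions

Finding an optimal assignment and filtering the domains are two uses of one price update. Its correctness rests on the triangle inequality and on the fact that every permutation pays each price once. Spare values and infeasible instances are handled by the same argument. The running time is that of [11], and we do not address the two questions raised there, on cost scaling and on faster incremental filtering.
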